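# Counting Votes: A Short Proof of the PointGuard Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier of 3D point clouds can be misled by an attacker who moves, inserts, or removes a few points. PointGuard, due to Liu, Jia, and Gong, counters all three operations by a majority vote over $k$-point subsamples. Its main theorem certifies how many perturbed points the vote withstands. However, existing derivations of this certificate compare two sampling distributions, through the Neyman-Pearson Lemma or through likelihood ratios.

In this work, we prove the theorem at full strength by a single count. Every $k$-point subset is a voter, and a voter who leaves or joins reduces the winner's lead by at most one. Once its denominator is cleared, the certificate says exactly that the number of such voters is smaller than the lead. We also show that the inner maximization in the certificate can be dropped, and we give a short proof of tightness.

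## 1. Introduction

Point cloud classifiers are used in vehicles and robots, where a wrong label can be dangerous. An attacker may try to cause one by *modifying*, *adding*, or *deleting* points, or by a *perturbation* attack that mixes these operations. A certified defense comes with a proof that no attack of bounded size changes its prediction.

Liu et al. [1] introduced PointGuard as a certified defense against all four types of attacks. Their main theorem gives a *certified perturbation size* in terms of bounds on the two largest label probabilities. Its proof divides the subsamples into three regions and evaluates two distributions on each. It then constructs subregions of prescribed probability, applies both directions of a Neyman-Pearson Lemma, and checks the assumptions under which the subregions exist. A framework of Chen et al. [2] avoids that lemma, but still transfers bounds between the two distributions by likelihood ratios. The ratios arise because adding or deleting points changes the probability of every subsample, including the untouched ones.

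**Our work:** The winner of a vote does not depend on how the votes are normalized, so we do not normalize them. An untouched subsample then contributes one vote before the attack and the same vote after it. It only remains to count the subsamples that disappear or appear.

This paper contributes the following:

- We prove the main theorem of [1] in a few lines, with no lemma and no cited result.
- We show that its constraint for arbitrary perturbations is equivalent to the simpler constraint for modifications alone.
- We prove the tightness theorem of [1] with one explicit attack.

The first item does not depend on the other two.

## 2. Background and Related Work

**Certificates from the Neyman-Pearson Lemma:** Cohen et al. [3] used this lemma to obtain a tight certificate for Gaussian smoothing. Jia et al. [4] applied it to bagging with replacement, and the proof in [1] adapts their method to sampling without replacement. Jia et al. also observed experimentally that their certified accuracy is the same for modifications as for arbitrary perturbations. Our Proposition 1 proves the corresponding fact for PointGuard.

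**Certificates without the lemma:** Levine and Feizi [5] showed directly that, when $k$ of $n$ pixels are retained, changing $r$ pixels moves each label probability by at most $1-\binom{n-r}{k}/\binom nk$. This gives the modification case of the PointGuard theorem. Rose and Oprea [6] recover subsampling certificates from $f$-divergences. Both works keep the input size fixed. Huang et al. [7] allow the size to change, but they treat a different mechanism, which deletes tokens independently. They find that substitutions are the worst case for their bound.

**Certificates from vote gaps:** Comparing a gap in votes with the number of affected voters is a standard idea for deterministic ensembles, and we borrow it from there. It appears in partition aggregation [8], in collective certificates for bagging [9], and in PointCert [10]. Those works use a fixed list of partitions or sub-classifiers. We apply the idea to all $k$-point subsets, whose number changes under attack.

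The closest work is that of Chen et al. [2] on data poisoning, which is the simplest earlier route to the full theorem that we know. They split a label probability according to whether the subsample is untouched and transfer the untouched part by a likelihood ratio. They then compare a lower bound for the top label with an upper bound for the runner-up. For clean and attacked sets of sizes $n$ and $t$, inserting the ratio $\binom nk/\binom tk$ into their Theorem 1 gives the PointGuard inequality, up to rounding and the treatment of ties. (Their corollary for this sampling scheme is printed with the reciprocal ratio.)

Like [1, 2, 5], we use the fact that an untouched subsample keeps its label. Our proof is simpler than that of [2] in three respects. First, it has no change of distribution, and hence no likelihood ratio. Second, it follows one integer, the lead, instead of bounding two probabilities separately. Third, the count is already the expression in the certificate, so there are no region probabilities to evaluate and recombine.

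## 3. Our Counting Argument

We begin by restating PointGuard as an election. We then present the certificate and its tightness, and finally discuss how to evaluate it.

### 3.1. Viewing PointGuard as an Election

A point cloud is a finite subset of $\mathbb R^d$. Fix a point cloud $T$ with $n$ points and a subsampling size $1\le k\le n$. A classifier $f$ is an arbitrary function from $k$-point clouds to the labels $\{1,\dots,c\}$, where $c\ge2$. We set $\binom mk=0$ for all integers $m<k$, so that $\binom mk$ is nondecreasing in $m$.

The *voters* of a point cloud $X$ are its $k$-point subsets, and a voter $\varphi$ votes for $f(\varphi)$. PointGuard's prediction $g(X)$ is the most likely label of a uniformly random voter of $X$, that is, the label with the most votes. The *label probability* $p_i$ is the fraction of the $\binom nk$ voters of $T$ who vote for $i$. The *lead* of one label over another is the difference of their vote counts.

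### 3.2. Deriving the Certified Perturbation Size

**Certified perturbation size:** Following [1], an attacker with budget $r$ may replace $T$ by any member of
$$
\Gamma(T,r)=\{T^*:\ \max(|T|,|T^*|)-|T\cap T^*|\le r\}.
$$
The defender knows labels $y\neq e$ and bounds $\underline{p_y},\overline p_e\in[0,1]$ with
$$
p_y\ \ge\ \underline{p_y}\ \ge\ \overline p_e\ \ge\ p_e=\max_{i\ne y}p_i. \tag{1}
$$
These bounds are rounded as follows:
$$
a=\Big\lceil \underline{p_y}\tbinom nk\Big\rceil,\qquad
b=\Big\lfloor \overline p_e\tbinom nk\Big\rfloor,\qquad
\underline{p'_y}=\frac{a}{\binom nk},\qquad
\overline p'_e=\frac{b}{\binom nk}. \tag{2}
$$

**Overview of our derivation:** On $T$, label $y$ leads every other label by at least $a-b$ votes. An attack removes some voters and brings in others, and each of them costs the lead at most one. So $y$ still wins if fewer than $a-b$ voters leave or join. Writing out this condition gives Theorem 1 of [1].

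**Theorem 1 (Certified Perturbation Size).** *Let $f$ be any classifier, and assume (1). Suppose the integer $r\ge0$ satisfies*
$$
\max_{n-r\le t\le n+r}\ \frac{\binom tk}{\binom nk}-2\cdot\frac{\binom{\max(n,t)-r}{k}}{\binom nk}+1-\underline{p'_y}+\overline p'_e\ <\ 0. \tag{3}
$$
*Then $g(T^*)=y$, without ties, for every $T^*\in\Gamma(T,r)$. In particular, this holds for the certified perturbation size $r^*$, the largest $r$ satisfying (3).*

*Proof.* Given in Appendix A. ∎

For an attacker restricted to one operation on at most $r$ points, the same count yields the three corollaries of [1].

**Corollary 1 (Point Modification Attacks).** *Against modifications, which preserve the number of points, it suffices that*
$$
1-\frac{\binom{n-r}{k}}{\binom nk}<\frac{\underline{p'_y}-\overline p'_e}{2}. \tag{4}
$$

**Corollary 2 (Point Addition Attacks).** *Against additions, it suffices that $\binom{n+r}{k}/\binom nk-1<\underline{p'_y}-\overline p'_e$.*

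**Corollary 3 (Point Deletion Attacks).** *Against deletions, it suffices that $1-\binom{n-r}{k}/\binom nk<\underline{p'_y}-\overline p'_e$.*

These are proved in Appendix B. The first of the three conditions turns out to cover every attack.

**Proposition 1 (Point Perturbation Attacks).** *An integer $r\ge0$ satisfies (3) if and only if it satisfies (4).*

*Proof.* Given in Appendix C. ∎

We next turn to tightness, which is Theorem 2 of [1]. As there, each label $i\ne y$ has a rounded upper bound $\overline p'_i=b_i/\binom nk$, where $b_i$ is a nonnegative integer, and $\overline p'_e$ is the largest of these bounds.

**Theorem 2 (Tightness).** *Assume $\underline{p'_y}+\overline p'_e\le1\le\underline{p'_y}+\sum_{i\ne y}\overline p'_i$, and let $r>r^*$. Then some classifier $f^*$ satisfying (1) gives $e$ at least as many votes as $y$ on some $T^*\in\Gamma(T,r)$. Moreover, $T^*$ can be obtained by modifications alone.*

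*Proof.* Given in Appendix D. ∎

### 3.3. Computing the Certified Perturbation Size

By Proposition 1, no search over $t$ is needed. Condition (4) fails for $r>n-k$, so $r^*$ is the largest $r\in\{0,\dots,n-k\}$ with
$$
\prod_{j=0}^{k-1}\Big(1-\frac r{n-j}\Big)\ >\ 1-\frac{\underline{p'_y}-\overline p'_e}{2}.
$$
The product decreases in $r$ on this range, so a binary search finds $r^*$ with one product per step. If $a=b$, no $r$ qualifies and no certificate is issued.

## 4. Conclusion

We have shown that the PointGuard certificate compares two integers: the winner's lead, and the number of subsamples that an attack destroys or creates. This reading proves the theorem without comparing distributions. It also shows which attack makes the bound tight.

## A. Proof of Theorem 1

Let $T^*\in\Gamma(T,r)$, $t=|T^*|$, and $s=|T\cap T^*|$. Then $\min(n,t)\ge s\ge\max(n,t)-r$, and in particular $n-r\le t\le n+r$.

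Fix a label $i\ne y$. Vote counts are integers, so by (1) and (2) the lead of $y$ over $i$ on $T$ is at least $a-b$. The two clouds have exactly $\binom sk$ voters in common. Thus, in passing from $T$ to $T^*$, the number of voters who leave or join is
$$
\binom nk+\binom tk-2\binom sk\ \le\ \binom nk+\binom tk-2\binom{\max(n,t)-r}{k}\ <\ a-b, \tag{5}
$$
where the last inequality is (3) multiplied by $\binom nk$. Each of these voters lowers the lead by at most one, so $y$ still has strictly more votes than $i$ on $T^*$. In particular $T^*$ has a voter, so $g(T^*)$ is defined, and it equals $y$. ∎

## B. Proof of Corollaries 1–3

By Appendix A, it is enough that the left side of (5) be less than $a-b$. That quantity is bounded as follows.

| Attack | Sizes | Voters who leave or join, at most |
|---|---|---|
| Modification | $t=n,\ s\ge n-r$ | $2\binom nk-2\binom{n-r}k$ |
| Addition | $s=n,\ t\le n+r$ | $\binom{n+r}k-\binom nk$ |
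| Deletion | $s=t\ge n-r$ | $\binom nk-\binom{n-r}k$ |

In each case, the hypothesis of the corollary says that the last entry is less than $a-b$. ∎

## C. Proof of Proposition 1

Taking $t=n$ in (3) gives (4). Conversely, assume (4) and let $q=\binom{n-r}k/\binom nk$. Since $\underline{p'_y}-\overline p'_e\le1$, we have $q>1/2$, and hence $n-r\ge k$. For any $t$, put $m=\max(n,t)$. Then
$$
\frac{\binom{m-r}k}{\binom mk}=\prod_{j=0}^{k-1}\Big(1-\frac r{m-j}\Big)\ \ge\ \prod_{j=0}^{k-1}\Big(1-\frac r{n-j}\Big)=q,
$$
because $m\ge n$ and all factors are positive. Since $1-2q<0$, it follows that
$$
\binom tk-2\binom{m-r}k\ \le\ (1-2q)\binom mk\ \le\ (1-2q)\binom nk=\binom nk-2\binom{n-r}k .
$$
So the maximum in (3) is attained at $t=n$, where the expression is negative by (4). ∎

## D. Proof of Theorem 2

Let $D=\binom nk-\binom{n-r}k$. Since $r>r^*$, condition (3) fails, and Proposition 1 gives $2D\ge a-b$.

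**Constructing the attack:** Form $T^*$ by replacing $\min(r,n)$ points of $T$ with equally many points outside $T$. Then $T^*\in\Gamma(T,r)$, exactly $D$ voters leave, and exactly $D$ join.

**Constructing the classifier:** List the voters of $T$, starting with those who leave. Let $f^*$ assign $y$ to the first $a$ voters and $e$ to the last $b$. Distribute the voters in between among the labels $i\notin\{y,e\}$, giving at most $b_i$ to label $i$. This is possible because the hypothesis reads
$$
a+b\ \le\ \binom nk\ \le\ a+b+\sum_{i\notin\{y,e\}}b_i .
$$
Let $f^*$ assign $e$ to every other $k$-point cloud. On $T$, label $y$ has $a$ votes, label $e$ has $b$, and every other label has at most $b$. Hence (1) holds.

**Counting the votes on $T^*$:** If $D\ge a$, then $y$ has no votes left. If $D<a$, then every voter who leaves voted for $y$, so $y$ has $a-D$ votes and $e$ has $b+D\ge a-D$. In both cases $e$ has at least as many votes as $y$. ∎
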